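# Distributed Linear Programming with Negative Coefficients: Round Lower Bounds and a Stateless Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positive linear programs can be approximated in polylogarithmically many rounds by agents that each control one variable and see only their own constraints. Awerbuch and Khandekar achieved this with a stateless algorithm and suggested that their method should extend to general LPs. We study how far *any* method with short messages can be extended.

We consider $\min\{c\cdot x \mid Ax\ge b,\ x\ge 0\}$, where $b,c\ge 0$ and $A$ has arbitrary signs. There are $N$ rows and columns in total, and the entries are polynomially bounded integers. The *depth* $D$ is the length of the longest chain of variables in which each has a negative coefficient in a row where the next has a positive one. Covering LPs have depth 1.

Our main result is an unconditional lower bound. With messages of polylogarithmic length, a 2-approximation takes $\Omega((\log N/\log\log N)^{D-2})$ rounds for every fixed $D\ge3$, and $N^{\Omega(1)}$ rounds at logarithmic depth. This holds for randomized algorithms with unlimited memory and computation, on networks of diameter $O(D)$, even if every constraint may be violated by a factor of 2. The obstacle is message length. With unbounded messages, every LP with positive $b,c$ and polynomially bounded optimum can be solved with violation $1+\epsilon$ in $O(\epsilon^{-1}\log(N/\epsilon))$ rounds.

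We also give a stateless algorithm in which each agent knows its level in the depth order. On LPs in a mild normal form, it converges from any starting point to feasible $(1+\epsilon)$-approximate solutions in $(D\log N/\epsilon)^{O(D)}$ synchronous rounds. For fixed $\epsilon$ and $3\le D\le\sqrt{\log N}$, the round complexity with polylogarithmic messages is therefore $(\log N)^{\Theta(D)}$, with or without state.

**Keywords.** Distributed and stateless algorithms, linear programming, round lower bounds, gradient descent

## 1. INTRODUCTION

Packing and covering LPs are the standard example of a global objective that local interactions can reach quickly [21, 14, 4, 13]. Awerbuch and Khandekar [2] showed that the agents need no memory for this. Each one compares two numbers and scales its variable up or down. Their paper ends with the suggestion that the technique should extend to larger classes of programs, beginning with general LPs.

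The known analyses use positivity in an essential way. A negative coefficient means that meeting one requirement creates another: a client needs an open facility, the facility needs a depot, and so on. We show that the length of such chains governs the number of rounds. Each further step multiplies the worst-case time by a polylogarithmic factor. No algorithm with short messages avoids this, and a stateless algorithm pays no more, up to a constant in the exponent.

### 1.1 The model

**Supply and demand.** We study the LP

$$\mathrm{OPT}=\min\{c\cdot x \mid Ax\ge b,\ x\ge0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\ge0$, $c\ge 0$ and $m+n\le N$. Write $A=S-U$, where $S$ and $U$ are the positive and negative parts of $A$. Variable $j$ *supplies* row $i$ if $S_{ij}>0$ and *consumes* it if $U_{ij}>0$. Row $i$ says that its supply must cover its demand:

$$s_i(x):=S_ix\ \ge\ d_i(x):=b_i+U_ix .$$

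**Distributed algorithms.** The network has a node for each variable and each row, and an edge for each non-zero entry of $A$. A variable node knows its column and its cost. A row node knows its row and its right-hand side. In each synchronous round, $B$ bits may cross each edge in each direction. At the end, each variable node outputs its value. The cases $B=O(\log N)$ and $B=\infty$ are the usual CONGEST and LOCAL models.

For lower bounds we allow memory, identifiers, shared randomness, unlimited local computation, and knowledge of the size and depth parameters.

**Stateless algorithms.** For our algorithm we use the more restrictive model of [2]. An agent keeps nothing between rounds except the value of its variable. It knows its column, its cost and a few fixed parameters. In each round it reads the *relative demand*

$$\rho_i=\min\{1,\ d_i(x)/s_i(x)\}$$

of each row in which it appears, with $\rho_i=1$ if $s_i(x)=0$. It has no round counter, and the initial values are arbitrary. If values and readings are sent as $B$-bit numbers, one such round takes two rounds of messages.

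**Depth and relaxed solutions.** Some restriction on (1) is needed. In the chain $x_1\ge b_1,\ x_2\ge x_1+1,\ x_3\ge x_2+1,\dots$, the last agent must learn about $b_1$ to be both feasible and near-optimal. This takes $\Omega(N)$ rounds. There are two natural ways to exclude the example.

The first is to bound the length of chains. The LP has *depth* at most $D$ if its variables can be given *levels* $\ell(j)\in\{1,\dots,D\}$ such that, in every row, each consumer has a lower level than each supplier. For example:

- Covering LPs have depth 1.
- The facility location LP has depth 2, and so does the mixed packing-covering LP $\min\{\lambda \mid Cx\ge \mathbf 1,\ Px\le\lambda\mathbf 1\}$.
- A production plan over $D$ periods, in which activities use only goods made in earlier periods, has depth at most $D$.

The second is to allow relative error in the constraints. We call $x\ge0$ a *$K$-relaxed solution* if

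$$d_i(x)\le K\cdot s_i(x)\ \text{ for all } i,\qquad c\cdot x\le K\cdot \mathrm{OPT}.$$

This is a componentwise backward error in the spirit of [20]. On covering LPs, scaling turns a $K$-relaxed solution into a feasible $K^2$-approximation.

### 1.2 Existing work

Figure 1 places our bounds among earlier ones.

| Stateless | Distributed | Problem [citation] | Rounds |
|---|---|---|---|
| no | no | mixed packing-covering, facility location [26, 15, 27] | $(\log N)^{O(1)}$ |
| no | yes | packing/covering [4, 13, 1] | $(\log N)^{O(1)}$ |
| no | yes | mixed packing-covering [5] | $(\log N)^{O(1)}$ |
| yes | yes | packing/covering [2] | $(\log N)^{O(1)}$ |
| either | yes | depth $3\le D\le\sqrt{\log N}$ [this paper] | $(\log N)^{\Theta(D)}$ |
| either | yes | general LP, 2-relaxed [this paper] | $N^{\Omega(1)}$ |

**Figure 1: Round bounds for fixed accuracy, polynomially bounded entries and messages of polylogarithmic length.**

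**Algorithms with state.** Luby and Nisan [14] gave the first parallel approximation scheme for positive LPs. Young extended it to mixed packing and covering [26] and to facility location [27]; see also [15]. For mixed LPs in CONGEST, de Vos et al. [7] obtain a bound that depends on the diameter, and Bernstein, Gupta and Wang [5] obtain a polylogarithmic one. The latter solve the feasibility version without a shared variable $\lambda$, and our results do not subsume theirs.

With unbounded messages, Kuhn, Moscibroda and Wattenhofer [13] solve positive LPs by averaging optimal solutions of local subproblems. Dinitz and Nazari [9] apply this approach to distance-bounded network design.

**Stateless algorithms.** Besides packing and covering [2], there are stateless algorithms for multi-commodity flow [3] and fair packing [16]. We take the potential-function framework and the multiplicative updates from [2]. From [3] we take the idea that increases should be faster than decreases. Prices that are powers of the load appear in [8], and separating time scales is a classical device [6].

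**Lower bounds.** Approximating general LPs is P-complete [24]. Work on refereed games [10, 12] gives conditional evidence that the parallel cost of solving a game grows with its number of turns. The locality arguments used for positive LPs [13] cannot prove a bound larger than the diameter of the network.

Our lower bound is unconditional and far exceeds the diameter. It uses two-party simulation across a cut [22] and the pointer-chasing theorem of Nisan and Wigderson [19], which was applied to distributed random walks in [17]. The LP that we build combines recursive subdivision of paths [23] with the Reed–Solomon sketch of [11, 18].

## 2. OUR RESULTS AND TECHNIQUES

**Normal forms.** We call (1) *$W$-bounded* if:

- $A$ is an integer matrix, and $b$ and $c$ have positive integer entries;
- the LP is feasible;
- OPT and the absolute values of all entries are at most $W$.

The stateless algorithm needs less. We say that (1) is in *normal form* if:

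- $b\neq0$, and all non-zero entries of $A,b,c$ have absolute value in $[1,W]$;
- every row has a supplier, and has either a consumer or $b_i>0$;
- every variable has positive cost or consumes some row.

Every $W$-bounded LP is in normal form. We write $\log$ for the logarithm to base 2.

**Main results.** The first theorem is the lower bound.

**THEOREM 2.1.** *There is an absolute constant $C$ such that the following holds. Let $q\ge2$, $h\ge1$, $K\ge2$, $B\ge1$ and $N$ be integers with*

$$\log N\ \ge\ Cq\,\big(h\log(qK)+\log B\big).$$

*Suppose that an algorithm with $B$-bit messages finds a $K$-relaxed solution, with probability at least $2/3$, on every $N^{12}$-bounded LP that has $m+n\le N$, depth at most $h+2$ and network diameter at most $4h+4$. Then it takes at least $q^h$ rounds in the worst case.*

The second theorem concerns the algorithm in Figure 2. Each row has a price $y_i$ that it charges consumers and a slightly lower price $z_i$ that it pays suppliers. An agent compares its gain $G_j$ with its expense $E_j$.

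> Start with any $x\ge0$. In every round, each agent $j$, of level $\ell$, does the following.
>
> 1. For each row $i$ with $A_{ij}\ne0$, let $y_i=R\rho_i^{\mu-1}$ and $z_i=(1-\frac1\mu)R\rho_i^{\mu}$.
> 2. Let $G_j=\sum_i S_{ij}z_i$ and $E_j=c_j+\sum_iU_{ij}y_i$.
> 3. If $G_j>e^{\alpha}E_j$, multiply $x_j$ by $e^{\beta_\ell}$. If $E_j>e^{\alpha}G_j$, multiply $x_j$ by $e^{-\beta_0}$.
> 4. Move $x_j$ to the nearest point of $[R^{-3},R^{4\ell}]$.

**Figure 2: The stateless algorithm. Section 4 fixes $R,\mu,\alpha$ and the rates $\beta_0<\beta_1<\dots<\beta_D$.**

**THEOREM 2.2.** *Let $0<\epsilon\le1/2$, and let (1) be in normal form with levels in $\{1,\dots,D\}$. Suppose that each agent knows its own level and $m,n,W,D,\epsilon$. From any starting point, the solution of the algorithm in Figure 2 is feasible and costs at most $(1+\epsilon)\mathrm{OPT}$ in every round after the first*

$$\left(\frac{C'D^6\ln^2(mnW/\epsilon)}{\epsilon^3}\right)^{D+2},$$

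*where $C'$ is an absolute constant. This remains true if each reading of $\rho_i$ is off by a factor of up to $e^{\pm\alpha/(4\mu)}$. In particular, the algorithm can be run with messages of $O(\log(D\ln(mnW/\epsilon)/\epsilon))$ bits.*

For $D\le2$ our polynomial is larger than those of the specialized algorithms in Figure 1. Also, unlike [2], we do not guarantee feasibility during the initial rounds. On the other hand, the starting point need not be feasible.

The third theorem drops the assumption on depth and allows cyclic dependencies.

**THEOREM 2.3.** *Fix a constant $k\ge12$, and consider all $N^k$-bounded LPs with $m+n\le N$.*

*(a) With unbounded messages, a $(1+\epsilon)$-relaxed solution can be found in $O(\epsilon^{-1}\log(N/\epsilon))$ rounds, for $0<\epsilon\le 1/2$.*

*(b) With $O(\log N)$-bit messages, a $K$-relaxed solution can be found in $N^{O(\log\log N/\log K)}$ rounds, for integers $2\le K\le N$.*

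*(c) There is a constant $\gamma>0$ such that, for integers $2\le K\le N^\gamma$, finding a $K$-relaxed solution takes $N^{\Omega(1/\log K)}$ rounds, even with randomization and $N^\gamma$-bit messages.*

The algorithms in (a) and (b) are not claimed to be stateless. Parts (a) and (c) give an exponential gap between LOCAL and CONGEST for linear programming. For positive LPs, both complexities are polylogarithmic.

**COROLLARY 2.4.** *Fix $0<\epsilon\le1/2$, and let messages have length between $\log N$ and $(\log N)^{O(1)}$. For $3\le D\le\sqrt{\log N}$, the round complexity of finding a feasible $(1+\epsilon)$-approximation to $N^{12}$-bounded LPs of depth at most $D$ is $(\log N)^{\Theta(D)}$. For fixed $D$ it lies between $\Omega((\log N/\log\log N)^{D-2})$ and $O((\log N)^{2D+4})$.*

**Intuition for the lower bound.** One side of the network knows a function $f$, and the other knows a function $g$. We want the optimum to reveal the result of applying $g\circ f$ repeatedly, $L$ times.

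The first side holds a fractional guess of the whole trajectory. A flow formulation of this guess would have depth $L$. We instead choose $q+1$ equally spaced points of the trajectory and refine each gap recursively. This describes $L=q^h$ steps with $h$ levels.

The second side must check that the guess agrees with $g$, and it must do so through a narrow cut. A fractional guess could try to hide its errors by spreading them thinly. However, every wrong trajectory leaves the true one somewhere, and there are only $L$ places to leave. Hence some single error carries noticeable mass, and a small linear sketch exposes it. The LP needs no more than this sketch across the cut. An algorithm, by contrast, cannot tell which values of $g$ matter until it has followed the trajectory.

**Intuition for the algorithm.** The analysis in [2] shows that prices hardly move while the potential hardly moves. With negative coefficients this is no longer enough. A row with tiny supply and demand can change its price drastically without affecting the potential, and can thereby block a variable that ought to grow.

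We control the prices in one direction only. The price of a row rises when a consumer grows or a supplier shrinks. Our rates make both motions much slower than the growth of any supplier of that row. So if $G_j$ is large now, it was almost as large throughout a long window in the past. Since $x_j$ has bounded range, it can have grown in only a small fraction of that window. In the other rounds, $E_j$ must have been comparable to $G_j$. Time-averaged prices are therefore nearly dual feasible, and a large duality gap forces the potential down.

**Organization.** Sections 3 and 4 prove Theorems 2.1 and 2.2, and can be read independently. Section 5 proves Theorem 2.3 and Corollary 2.4. Section 6 lists open questions.

## 3. PROOF OF THEOREM 2.1

### 3.1 Preliminaries

Let $V=\{0,1\}^a$ and $M=2^a$. Alice holds $f:V\to V$ and Bob holds $g:V\to V$. Starting from a fixed $u_0\in V$, let $u_t=g(f(u_{t-1}))$. We use the following theorem, for a chain of $2L$ pointers.

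**FACT 3.1** (Nisan and Wigderson [19]; see [25] for a sharper bound). *There is a constant $C_0\ge1$ such that the following holds. Any public-coin protocol that uses fewer than $2L$ messages, and outputs the last bit of $u_L$ with probability at least $2/3$ on every input, sends at least $M/(C_0L^2)-C_0La$ bits in the worst case.*

Let $L=q^h$ and $Z=LK^hB$. Let $a=\lceil C_1\log Z\rceil$ for a large absolute constant $C_1$. Choose a prime $p$ with

$$3K^{h+3}a^3L^2<p\le6K^{h+3}a^3L^2.\tag{2}$$

Then $L^3p^2B\le36a^6Z^8$, while $M\ge2^{a/2}Z^{C_1/2}$. For $C_1$ large enough we therefore have

$$M\ge4C_0^2L^3p^2B.\tag{3}$$

Put $N_0=M^{q+3}$ and $H=N_0^4$. Since $\log N_0=(q+3)a\le6C_1q\log Z$, the hypothesis of the theorem with $C=6C_1$ gives $N_0\le N$.

A *claim* is a statement of the form "bit $k$ of $g(r)$ equals $\chi$", where $r\in V$, $1\le k\le a$ and $\chi\in\{0,1\}$. There are $2aM\le2^{2a+1}$ claims, and exactly half of them are false.

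Assign to the claims distinct polynomials over $\mathbb F_p$ of degree at most $2a$ with coefficients in $\{0,1\}$. Let $\Gamma_e\subseteq\mathbb F_p^2$ be the graph of the polynomial of claim $e$. Then

$$|\Gamma_e|=p,\qquad|\Gamma_e\cap\Gamma_{e'}|\le2a\quad\text{for }e\ne e'.\tag{4}$$

### 3.2 The linear program

The interval $[0,L]$ has *rank* 1. An interval of rank $k\le h$ is cut into $q$ equal *pieces*, which have rank $k+1$. Intervals of rank $h+1$ have length 1.

**Variables.** For each interval $I$ of rank at most $h$ and each $v=(v_0,\dots,v_q)\in V^{q+1}$ there is a variable $x_{I,v}$. It represents a guess of the values $u_t$ at the $q+1$ endpoints of the pieces of $I$. We say that $v$ *assigns* the pair $(v_{i-1},v_i)$ to the $i$th piece. For $I=[0,L]$ we keep only those $v$ for which $v_0=u_0$ and the last bit of $v_q$ is 1.

There is also a variable $\omega_\xi$ for each $\xi\in\mathbb F_p^2$, and a variable $\lambda$. The cost of $\lambda$ is $H$, and all other costs are 1.

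A variable $x_{I,v}$ of rank $h$ *makes* $qa$ claims. For each $1\le i\le q$ and $1\le k\le a$, it claims that bit $k$ of $g$ at the point $f(v_{i-1})$ equals bit $k$ of $v_i$. Let $\psi_e$ denote the sum of the rank-$h$ variables that make claim $e$, counted with multiplicity. This linear form depends on $f$ but not on $g$.

**Rows.** The constraints are

$$\sum_v x_{[0,L],v}\ \ge\ H,\tag{5}$$

$$\sum_{v:\,(v_0,v_q)=(u,u')}x_{J,v}\ \ge\ 1+\sum_{v\text{ assigns }(u,u')\text{ to }J}x_{I,v},\tag{6}$$

$$\omega_\xi\ \ge\ 1+\sum_{e:\,\xi\in\Gamma_e}\psi_e\qquad\text{for each }\xi\in\mathbb F_p^2,\tag{7}$$

$$\lambda\ \ge\ 1+\sum_{\xi\in\Gamma_e}\omega_\xi\qquad\text{for each false claim }e,\tag{8}$$

$$\lambda+\sum_\xi\omega_\xi\ \ge\ 1.\tag{9}$$

There is one row (6) for each interval $I$ of rank less than $h$, each piece $J$ of $I$, and each $u,u'\in V$. Row (9) serves only to keep the diameter small.

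**LEMMA 3.2.** *For all $f$ and $g$, this LP has $m+n\le N_0$, is $N_0^{12}$-bounded, has depth at most $h+2$, and has diameter at most $4h+4$. Moreover, there is a vector $x^0\ge0$ with $Ax^0\ge\mathbf 1$ and $c\cdot x^0\le2HN_0^3$.*

**PROOF.** There are at most $LM^{q+1}+p^2+1$ variables and at most $LM^2+p^2+aM+2$ rows. By (3), the total is at most $N_0$.

Give $x_{I,v}$ the rank of $I$ as its level. Give each $\omega_\xi$ level $h+1$, and give $\lambda$ level $h+2$. In every row, the consumers are then below the suppliers. Every node is within distance $2h+2$ of row (9), as we see by moving through increasing levels.

To define $x^0$, set each variable of rank $k$ to $k$, set each $\omega_\xi$ to $N_0^2+1$, and set $\lambda=N_0^3$. We check that supply exceeds consumption by at least 1 in every row.

- Rows (5) and (9) have no consumers and have supply at least 1.
- A row (6) has $M^{q-1}$ suppliers and at most $M^{q-1}$ consumers, and each supplier is larger by 1 than each consumer.
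- In a row (7), the consumption is at most $N_0\cdot hqa\le N_0^2$.
- In a row (8), it is $p(N_0^2+1)\le N_0^3-1$.

Thus $Ax^0\ge\mathbf 1$, and $c\cdot x^0\le HN_0^3+N_0^4\le2HN_0^3$. The vector $Hx^0$ is feasible, so $\mathrm{OPT}\le2H^2N_0^3\le N_0^{12}$. All entries of $A,b,c$ are integers of absolute value at most $H$, and $b,c\ge\mathbf 1$. □

**LEMMA 3.3.** *If the last bit of $u_L$ is 1, then every $K$-relaxed solution has $\lambda\le3Ka^2LH$.*

**PROOF.** Define $x^1$ as follows. For each $I$, set $x_{I,v}=1$ for the $v$ that lists the true values $u_t$, and set the other variables of $I$ to 0. The required variable of rank 1 exists because of the assumption on $u_L$. Set $\omega_\xi=\sum_{e:\xi\in\Gamma_e}\psi_e$ and $\lambda=2a^2L$.

Row (5) gets supply 1. In rows (6) and (7), supply equals consumption. The variables set to 1 make $La$ claims in total, all of them true. So for a false claim $e$, (4) gives

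$$\sum_{\xi\in\Gamma_e}\omega_\xi=\sum_{e'}\psi_{e'}\,|\Gamma_e\cap\Gamma_{e'}|\le2a\cdot La=\lambda .$$

Hence $Ax^1\ge0$, and $x^0+Hx^1$ is feasible.

The entries of $x^1$ other than $\lambda$ sum to at most $L+pLa\le N_0$. Therefore

$$\mathrm{OPT}\le2HN_0^3+HN_0+2a^2LH^2\le3a^2LH^2 .$$

A $K$-relaxed solution has $H\lambda\le K\cdot\mathrm{OPT}$, which gives the bound. □

**LEMMA 3.4.** *If the last bit of $u_L$ is 0, then every $K$-relaxed solution has $\lambda>3Ka^2LH$.*

**PROOF.** Say that a pair $(u,u')$ *deviates on* the interval $[t,t']$ if $u=u_t$ and $u'\ne u_{t'}$. Say that $x_{I,v}$ deviates if $(v_0,v_q)$ deviates on $I$. Let $F_k$ be the total value of the deviating variables of rank $k$.

All variables of rank 1 deviate, so row (5) gives $F_1\ge H/K$.

Suppose that $x_{I,v}$ deviates, and let $i\ge1$ be the first index at which $v_i$ differs from the true value. Then the pair that $v$ assigns to the $i$th piece deviates on that piece.

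For $k<h$, consider the rows (6) in which $J$ has rank $k+1$ and $(u,u')$ deviates on $J$. Every deviating variable of rank $k$ consumes at least one of these rows. All their suppliers are deviating variables of rank $k+1$, and each of those supplies exactly one row. Summing the relaxed constraints over these rows gives $F_k\le KF_{k+1}$. Hence $F_h\ge H/K^h$.

A deviating variable of rank $h$ assigns to some unit interval $[t-1,t]$ a pair $(u_{t-1},u')$ with $u'\ne g(f(u_{t-1}))$. It therefore makes a false claim about one of the points $f(u_0),\dots,f(u_{L-1})$. There are at most $La$ false claims about these points. One of them, say $e$, has

$$\psi_e\ge\frac{H}{K^hLa}.$$

Rows (7) give $\omega_\xi\ge\psi_e/K$ for each of the $p$ points $\xi\in\Gamma_e$. Row (8) for $e$ then gives $\lambda\ge pH/(K^{h+2}La)$. By (2), this exceeds $3Ka^2LH$. □

### 3.3 The simulation

Suppose that an algorithm as in the theorem takes $T<L$ rounds. By Lemma 3.2 it applies to our LP for all $f$ and $g$.

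Alice simulates the variables $x_{I,v}$ and the rows (5)–(7). Their inputs depend only on $f$. Bob simulates the variables $\omega_\xi$ and $\lambda$ and the rows (8)–(9). Their inputs depend only on $g$. A row (8) can be named by the pair $(r,k)$ of its claim, so the identifiers, the levels and the numbers $m,n$ do not depend on $f$ or $g$.

The only edges between the two sides join $\omega_\xi$ to its row (7), and there are $p^2$ of them. A round can thus be simulated by two messages of $p^2B$ bits each. At the end Bob compares $\lambda$ with $3Ka^2LH$ and announces the result. By Lemmas 3.3 and 3.4, this gives the last bit of $u_L$ with probability at least $2/3$.

The protocol uses $2T+1<2L$ messages and at most $2Lp^2B$ bits. But (3) and $a\le p^2$ give

$$\frac{M}{C_0L^2}-C_0La\ \ge\ 3C_0Lp^2B\ >\ 2Lp^2B .$$

This contradicts Fact 3.1 and proves Theorem 2.1. □

## 4. PROOF OF THEOREM 2.2

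Set

$$R=\frac{100\,(8mnW)^D}{\epsilon},\qquad \eta=\frac{\epsilon}{100D},\qquad \mu=D\left\lceil\frac{800\ln R}{\epsilon}\right\rceil,\qquad \alpha=\frac{\epsilon}{100\mu},$$

$$\sigma=\left\lceil\frac{15D\mu\ln R}{\eta^2}\right\rceil,\qquad \beta_\ell=\frac{\alpha}{8\mu}\,\sigma^{\ell-D}\quad(0\le\ell\le D).$$

Note that $\mu\ge8\ln R/\eta$ and $2\alpha\le\eta$. The analysis also uses the integer window lengths

$$w_\ell=\frac{\eta}{2\mu\beta_{\ell-1}}=\frac{4\mu}{D}\,\sigma^{D-\ell+1}\qquad(1\le\ell\le D).$$

After one round, every variable of level $\ell$ lies in $[R^{-3},R^{4\ell}]$, and it stays there. We count time from that point.

The symbols $y,z,G,E$ denote the exact values at the current $x$. Reading errors change an agent's estimates of $G_j$ and $E_j$ by factors of at most $e^{\pm\alpha/4}$. The only facts we use about the decisions in step 3 are the following.

- Agent $j$ increases if $G_j>e^{2\alpha}E_j$, and only if $G_j>e^{\alpha/2}E_j$.
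- Agent $j$ decreases if $E_j>e^{2\alpha}G_j$, and only if $E_j>e^{\alpha/2}G_j$.

### 4.1 Preliminaries

The LP is feasible. Indeed, every row has a supplier above all its consumers, so $x_j=X^{\ell(j)}$ is a solution for large $X$. Fix an optimal solution $x^*$.

**LEMMA 4.1.** *We have $\mathbf 1\cdot x^*/R\le0.01\epsilon\,\mathrm{OPT}$ and $1/R\le0.01\epsilon\,\mathrm{OPT}$.*

**PROOF.** Let $Q_\ell$ be the sum of $x^*_j$ over variables of level at least $\ell$, with $Q_{D+1}=0$. A row consumed by such a variable has all its suppliers above level $\ell$. Its demand is therefore at most $WQ_{\ell+1}$.

Since $c_j+\sum_iU_{ij}\ge1$ for all $j$, we get $Q_\ell\le\mathrm{OPT}+mWQ_{\ell+1}$. Hence $Q_1\le(2mW)^{D-1}\mathrm{OPT}$.

Some $b_i$ is at least 1, so $1\le WQ_1\le(2mW)^D\mathrm{OPT}$. Both statements now follow from $(2mW)^D\le0.01\epsilon R$. □

**LEMMA 4.2.** *The following hold in every round.*

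*(a) $G_j\le mWR$ and $E_j\le2mWR$.*

*(b) $y_i\le e^\eta z_i+R^{-2}$.*

*(c) If $j$ has level $\ell$ and $x_j\ge R^{4\ell}/2$, then $G_j\le R^{-2}$.*

**PROOF.** Part (a) holds because all prices are at most $R$.

For (b), if $\rho_i\ge e^{-\eta/2}$ then $z_i/y_i=(1-1/\mu)\rho_i\ge e^{-\eta}$. Otherwise $y_i\le Re^{-(\mu-1)\eta/2}\le R^{-2}$.

For (c), let $i$ be a row supplied by $j$. Its consumers have level below $\ell$, so $d_i\le2nWR^{4(\ell-1)}$. Also $S_{ij}x_jz_i\le s_iz_i\le Rd_i$. Summing over $i$ gives $x_jG_j\le2mnWR^{4\ell-3}$. Hence $G_j\le4mnWR^{-3}\le R^{-2}$. □

### 4.2 The potential

For $d,s>0$ let

$$P(d,s)=\begin{cases}R\,d^{\mu}/(\mu s^{\mu-1})&\text{if }d\le s,\\[2pt] Rd-(1-\frac1\mu)Rs&\text{if }d\ge s.\end{cases}$$

This function is continuously differentiable. At $(d_i,s_i)$ its partial derivatives are $y_i$ and $-z_i$. In both cases of the definition,

$$P(d_i,s_i)=y_id_i-z_is_i,\qquad 0\le z_is_i\le\mu P(d_i,s_i),\qquad P(d_i,s_i)\le Rd_i.\tag{10}$$

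Our potential is

$$\Psi(x)=c\cdot x+\sum_iP\big(d_i(x),s_i(x)\big).$$

It satisfies $\Psi\ge c\cdot x$ and $\partial\Psi/\partial x_j=E_j-G_j$. From (10) we obtain

$$\sum_jx_j(E_j-G_j)=\Psi-b\cdot y,\qquad\sum_jx_jG_j\le\mu\Psi.\tag{11}$$

**LEMMA 4.3 (POTENTIAL DECREASE).** *The potential never increases, and in every round $t$,*

$$\Psi(t)-\Psi(t+1)\ \ge\ \frac{\beta_0}{4}\Big[(1-0.03\epsilon)\Psi(t)-b\cdot y(t)-0.01\epsilon\,\mathrm{OPT}\Big].$$

**PROOF.** Let $G'_j,E'_j$ be the values at any point of the segment from $x(t)$ to $x(t+1)$. On this segment each coordinate stays within a factor $e^{\pm\beta_D}$ of its starting value. Each $\rho_i$ then stays within $e^{\pm2\beta_D}$. So $G'_j$ and $E'_j$ are within $e^{\pm2\mu\beta_D}=e^{\pm\alpha/4}$ of $G_j$ and $E_j$.

If $x_j$ increases, then $G_j>e^{\alpha/2}E_j$, and so $G'_j\ge E'_j$. If it decreases, then likewise $E'_j\ge G'_j$. Thus no coordinate contributes positively when we integrate the gradient along the segment. This proves the first statement.

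Now suppose that $E_j>e^{2\alpha}G_j$ and $x_j\ge2R^{-3}$. Then $x_j$ falls by $(1-e^{-\beta_0})x_j\ge\beta_0x_j/2$. Along the segment,

$$E'_j-G'_j\ge e^{-\alpha/4}(E_j-e^{\alpha/2}G_j)\ge\tfrac12(E_j-e^{2\alpha}G_j).$$

Summing the contributions of these coordinates gives

$$\Psi(t)-\Psi(t+1)\ \ge\ \frac{\beta_0}4\Big[\sum_jx_j(E_j-e^{2\alpha}G_j)-2R^{-3}\sum_jE_j\Big].$$

By (11) and $e^{2\alpha}-1\le3\alpha$, the first sum is at least $(1-0.03\epsilon)\Psi-b\cdot y$. By Lemmas 4.2(a) and 4.1, the subtracted term is at most $4mnWR^{-2}\le1/R\le0.01\epsilon\,\mathrm{OPT}$. □

### 4.3 Convergence of the dynamics

The next lemma is where the different rates are used.

**LEMMA 4.4.** *If $j$ has level $\ell$ and $t\ge w_\ell$, then*

$$G_j(t)\ \le\ \frac{e^{4\eta}}{w_\ell}\sum_{t'=t-w_\ell}^{t-1}E_j(t')+2R^{-2}.$$

**PROOF.** Let $i$ be a row supplied by $j$. Its consumers have level below $\ell$, so in one round $d_i$ grows by a factor of at most $e^{\beta_{\ell-1}}$. Its supply shrinks by a factor of at most $e^{\beta_0}\le e^{\beta_{\ell-1}}$. Thus $z_i$ grows by a factor of at most $e^{2\mu\beta_{\ell-1}}=e^{\eta/w_\ell}$ per round. It follows that

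$$G_j(t)\le e^\eta G_j(t')\qquad\text{for }t-w_\ell\le t'\le t.\tag{12}$$

Call a round $t'$ *profitable* if $G_j(t')>e^{2\alpha}E_j(t')+R^{-2}$. In such a round, agent $j$ increases. By Lemma 4.2(c) it is not stopped by step 4, so $x_j$ grows by the full factor $e^{\beta_\ell}$. In any other round, $x_j$ shrinks by a factor of at most $e^{\beta_0}$.

The range of $\ln x_j$ has length at most $7D\ln R$. So if $k$ of the rounds $t-w_\ell,\dots,t-1$ are profitable, then $k\beta_\ell-w_\ell\beta_0\le7D\ln R$. This gives

$$\frac{k}{w_\ell}\le\frac1\sigma+\frac{14D\mu\ln R}{\eta\sigma}\le\eta .$$

In each of the other rounds $t'$ of the window, (12) gives $G_j(t)\le e^{\eta+2\alpha}E_j(t')+2R^{-2}$. There are at least $(1-\eta)w_\ell$ such rounds. Average over them and use $e^{\eta+2\alpha}/(1-\eta)\le e^{4\eta}$. □

**LEMMA 4.5.** *The solution $x(t)$ is feasible for all $t\ge2w_1$.*

**PROOF.** Let $Y_\ell=(8mW)^{D-\ell+1}$. We prove the following by downward induction on $\ell$: if row $i$ has a supplier of level at least $\ell$, then $y_i(t)\le Y_\ell$ for all $t\ge w_\ell+\dots+w_D$. For $\ell=D+1$ there are no such rows.

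For the inductive step, it suffices to consider a row $i$ with a supplier $j$ of level exactly $\ell$. Each row consumed by $j$ has a supplier of higher level. Hence $E_j\le W+mWY_{\ell+1}\le2mWY_{\ell+1}$ throughout the window of Lemma 4.4. Since $S_{ij}\ge1$, we have $z_i\le G_j$. Lemmas 4.4 and 4.2(b) now give

$$y_i(t)\le2e^{5\eta}mWY_{\ell+1}+4R^{-2}\le Y_\ell .$$

Since $w_1+\dots+w_D\le2w_1$, every row has $y_i(t)\le(8mW)^D<R$ for $t\ge2w_1$. This means $\rho_i<1$, so the row is satisfied. □

Let $\theta=\eta/w_1=2\mu\beta_0$ and $\tau=w_1+\lceil4\ln R/\theta\rceil$. An *epoch* is a sequence of rounds $t_0,\dots,t_0+\tau-1$. Give its rounds weights $\pi_t$ that are proportional to $e^{\theta t}$ and sum to 1. A bar denotes the average with these weights. We use three properties of the weights:

- The first $w_1$ rounds have total weight at most $e^{-\theta(\tau-w_1)}\le R^{-4}$, by comparison with the last $w_1$ rounds.
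- We have $\pi_t\le e^\eta\pi_{t'}$ whenever $t-w_1\le t'\le t$.
- Every weight is at most $(1-e^{-\theta})/(1-e^{-\theta\tau})\le2\theta$.

**LEMMA 4.6.** *In every epoch, $b\cdot\bar y\le(1+0.08\epsilon)\,\mathrm{OPT}$.*

**PROOF.** Fix $j$, of level $\ell$. Bound $G_j(t)$ by Lemma 4.2(a) in the first $w_1$ rounds of the epoch, and by Lemma 4.4 in the others. The windows used lie inside the epoch, and each round $t'$ belongs to at most $w_\ell$ of them. The first two properties of the weights give

$$\bar G_j\le e^{5\eta}\bar E_j+3R^{-2}.$$

By Lemma 4.2(b), $\sum_iS_{ij}\bar y_i\le e^\eta\bar G_j+mWR^{-2}$. Hence

$$\sum_iS_{ij}\bar y_i\le e^{6\eta}\Big(c_j+\sum_iU_{ij}\bar y_i\Big)+\frac1R.\tag{13}$$

Let $k(i)$ be the lowest level of a supplier of row $i$, and put $\hat y_i=e^{-6\eta(D-k(i)+1)}\,\bar y_i$. Rows supplied by $j$ have $k(i)\le\ell$, and rows consumed by $j$ have $k(i)\ge\ell+1$. Multiplying (13) by $e^{-6\eta(D-\ell+1)}$ therefore gives

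$$\sum_iS_{ij}\hat y_i\le c_j+\sum_iU_{ij}\hat y_i+\frac1R .$$

In other words, $A^\top\hat y\le c+\mathbf 1/R$. By Lemma 4.1,

$$b\cdot\hat y\le\hat y^\top Ax^*\le\mathrm{OPT}+\mathbf 1\cdot x^*/R\le(1+0.01\epsilon)\,\mathrm{OPT}.$$

Finally, $b\cdot\bar y\le e^{6\eta D}\,b\cdot\hat y\le e^{0.07\epsilon}\,\mathrm{OPT}\le(1+0.08\epsilon)\,\mathrm{OPT}$. □

**Completing the proof.** Consider an epoch whose final potential $\Psi'=\Psi(t_0+\tau)$ exceeds $(1+\epsilon)\mathrm{OPT}$. Average the inequality of Lemma 4.3 with the weights $\pi_t$. Using $\pi_t\le2\theta$, the monotonicity of $\Psi$, and Lemma 4.6, we get

$$2\theta\,\big(\Psi(t_0)-\Psi'\big)\ \ge\ \frac{\beta_0}4\Big[(1-0.03\epsilon)\Psi'-(1+0.09\epsilon)\,\mathrm{OPT}\Big]\ \ge\ \frac{\beta_0\epsilon}{8}\Psi' .$$

The last step uses $\mathrm{OPT}<\Psi'/(1+\epsilon)$ and $\epsilon\le1/2$. Since $\theta=2\mu\beta_0$, the epoch divides the potential by at least $1+\epsilon/(32\mu)$.

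By (10), $\Psi(0)\le R^{4D+2}$, and by Lemma 4.1, $\mathrm{OPT}\ge1/R$. So after $O(\mu D\ln R/\epsilon)$ epochs we have $c\cdot x\le\Psi\le(1+\epsilon)\mathrm{OPT}$, and this persists. Feasibility follows from Lemma 4.5.

Each epoch has $\tau=O(\sigma^D\mu\ln R/\epsilon)$ rounds, so the total is $O(\sigma^{D+2})$. The stated bound follows from $\sigma=O(D^6\ln^2(mnW/\epsilon)/\epsilon^3)$.

To run the algorithm with short messages, start from $x=\mathbf 1$. Each variable node sends $\ln x_j$, and each row node replies with the resulting estimate of $\ln\rho_i$. Both are rounded to within $\alpha/(20\mu)$. The total error in $\ln\rho_i$ is then below $\alpha/(4\mu)$. These logarithms have absolute value $O(D\ln R)$, which gives the stated message length. □

## 5. PROOF OF THEOREM 2.3

Let $W=N^k$, and let $x^*$ be optimal. Since $c\ge\mathbf 1$, every entry of $x^*$ is at most $W$.

**Part (a).** We average local optima, as in [13], with weights that change slowly across the network. Add isolated dummy nodes so that there are exactly $N$ nodes. Let $\nu=\epsilon/8$ and $r=\lceil\nu^{-1}\ln(4N^2W^2/\nu)\rceil$. For nodes $v,u$ define

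$$\phi_v(u)=\frac{e^{-\nu\min\{r,\ \mathrm{dist}(v,u)\}}}{\sum_{v'}e^{-\nu\min\{r,\ \mathrm{dist}(v',u)\}}}.$$

Then $\sum_v\phi_v(u)=1$. The values of $\phi_v$ at adjacent nodes differ by a factor of at most $e^{2\nu}$. For each $u$, the nodes $v$ at distance at least $r$ have total weight at most $Ne^{-\nu r}$.

Let $x^v$ minimize $\sum_j\phi_v(j)c_jx_j$, with ties broken by a fixed rule, subject to these conditions:

- $0\le x_j\le W$ for all $j$, and $x_j=0$ if $\mathrm{dist}(v,j)>r$;
- all rows at distance less than $r$ from $v$ are satisfied.

The restriction of $x^*$ to the ball of radius $r$ around $v$ meets these conditions. Agent $j$ outputs $x_j=\sum_v\phi_v(j)\,x^v_j$, which it can compute in $O(r)$ rounds.

The cost is at most $\sum_v\sum_j\phi_v(j)c_jx_j^*=\mathrm{OPT}$. For each row $i$, we have $d_i(x^v)\le s_i(x^v)$ if $\mathrm{dist}(v,i)<r$, and $d_i(x^v)\le2NW^2$ for every $v$. Hence

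$$d_i(x)\le e^{2\nu}\sum_v\phi_v(i)\,d_i(x^v)\le e^{2\nu}\sum_v\phi_v(i)\,s_i(x^v)+4N^2W^2e^{-\nu r}\le e^{4\nu}s_i(x)+\nu .$$

Since $d_i(x)\ge b_i\ge1$, it follows that $d_i(x)\le\frac{e^{4\nu}}{1-\nu}\,s_i(x)\le(1+\epsilon)s_i(x)$.

**Part (b).** Let $D=\lceil\log(128W^2)/\log K\rceil$. Introduce $D$ copies $x^{(1)},\dots,x^{(D)}\ge0$ of the variables, and let $x$ be their sum. Consider the LP

$$\min\ c\cdot x+\tfrac18K^D\,c\cdot x^{(D)}\quad\text{s.t.}\quad KSx^{(1)}\ge\tfrac98b,\qquad KSx^{(\ell)}\ge Ux^{(\ell-1)}\ \ (2\le\ell\le D).$$

Delete the rows that have no demand. The result is in normal form, has entries at most $N^{O(1)}$, and has depth at most $D$, with $x^{(\ell)}$ at level $\ell$.

The assignment $x^{(\ell)}=\frac98K^{-\ell}x^*$ is feasible and has objective value at most $(9/8)^2\,\mathrm{OPT}$. Theorem 2.2 with $\epsilon=1/2$ therefore finds a feasible solution of value at most $2\,\mathrm{OPT}$.

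For this solution, $c\cdot x\le K\cdot\mathrm{OPT}$ and $\mathbf 1\cdot x^{(D)}\le16W/K^D$. So $U_ix^{(D)}\le16W^2/K^D\le b_i/8$ for all $i$. Adding the constraints gives

$$KSx\ \ge\ \tfrac98b+Ux-Ux^{(D)}\ \ge\ b+Ux .$$

Thus $x$ is $K$-relaxed. Each node simulates its $D$ copies, at a cost of a factor $O(D)$ in rounds. Since $D=O(\log N/\log K)$, the number of rounds is $(\log N)^{O(D)}=N^{O(\log\log N/\log K)}$.

**Part (c).** Let $\gamma=1/(8C)$, with $C$ as in Theorem 2.1. Take $q=2$ and $h=\lfloor\gamma\log N/\log K\rfloor\ge1$. For $B\le N^\gamma$,

$$Cq\,(h\log(qK)+\log B)\le6C\gamma\log N\le\log N .$$

So at least $2^h\ge N^{\gamma/(2\log K)}$ rounds are needed. The hard instances have depth and diameter $O(\log N)$. □

**Proof of Corollary 2.4.** The upper bounds follow from Theorem 2.2. If the levels are not given, an algorithm with state can compute them in $O(D)$ rounds, as the lengths of the longest chains ending at each variable.

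For the lower bounds, note that a feasible $(1+\epsilon)$-approximation is 2-relaxed. Apply Theorem 2.1 with $K=2$ and $h=D-2$. For $D\le\sqrt{\log N}$ and large $N$ we may take $q=\lfloor(\log N)^{1/3}\rfloor$. For fixed $D$ we may take $q=\Theta(\log N/\log\log N)$. □

## 6. CONCLUSIONS

Stateless gradient descent extends to normal-form LPs of every constant depth with polylogarithmic convergence. It does not extend in this form to general LPs, and neither does any other algorithm with short messages, even when constraints may be violated by a constant factor.

Three questions remain open.

1. For fixed $D$, the exponent of $\log N$ lies between $D-2$ and $2D+4$. Does a level cost one logarithmic factor or two?
2. What is the exponent of $N$ for 2-relaxed solutions of general LPs?
3. Our stateless agents must know their levels. Can a single rule, identical for all agents, converge in $(\log N)^{O(D)}$ rounds?

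## 7. REFERENCES

[1] Z. Allen-Zhu and L. Orecchia. Using optimization to break the epsilon barrier: a faster and simpler width-independent algorithm for solving positive linear programs in parallel. *SODA*, 2015.

[2] B. Awerbuch and R. Khandekar. Stateless distributed gradient descent for positive linear programs. *STOC*, 2008.

[3] B. Awerbuch and R. Khandekar. Greedy distributed optimization of multi-commodity flows. *Distributed Computing*, 21, 2009.

[4] Y. Bartal, J. W. Byers, and D. Raz. Global optimization using local information with applications to flow control. *FOCS*, 1997.

[5] A. Bernstein, A. Gupta, and Z. Wang. Distributed load balancing on unrelated machines. arXiv:2607.10075, 2026.

[6] V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 29, 1997.

[7] T. de Vos, L. Wennmann, M. Baumecker, Y. Maus, and F. Schager. Distributed Santa Claus via global rounding. arXiv:2604.27983, 2026.

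[8] J. Diakonikolas, M. Fazel, and L. Orecchia. Fair packing and covering on a relative scale. *SIAM Journal on Optimization*, 30, 2020.

[9] M. Dinitz and Y. Nazari. Distributed distance-bounded network design through distributed convex programming. *OPODIS*, 2017.

[10] U. Feige and J. Kilian. Making games short. *STOC*, 1997.

[11] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

[12] G. Kol and R. Raz. Competing-provers protocols for circuit evaluation. *Theory of Computing*, 10(5):107–131, 2014.

[13] F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. *SODA*, 2006.

[14] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.

[15] M. W. Mahoney, S. Rao, D. Wang, and P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. *ICALP*, 2016.

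[16] J. Marašević, C. Stein, and G. Zussman. A fast distributed stateless algorithm for α-fair packing problems. *ICALP*, 2016.

[17] D. Nanongkai, A. Das Sarma, and G. Pandurangan. A tight unconditional lower bound on distributed random walk computation. *PODC*, 2011.

[18] J. Nelson, H. L. Nguyen, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *RANDOM*, 2012.

[19] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1):211–219, 1993.

[20] W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numerische Mathematik*, 6, 1964.

[21] C. Papadimitriou and M. Yannakakis. Linear programming without the matrix. *STOC*, 1993.

[22] D. Peleg and V. Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. *SIAM Journal on Computing*, 30, 2000.

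[23] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4, 1970.

[24] M. Serna. Approximating linear programming is log-space complete for P. *Information Processing Letters*, 37, 1991.

[25] A. Yehudayoff. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 29, 2020.

[26] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. *FOCS*, 2001.

[27] N. E. Young. Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015, 2014.
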